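# Uniform Deconvolution with Unbounded Support: the Limit Law of the MLE and a Phase Transition in Its Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In uniform deconvolution, the nonparametric maximum likelihood estimator (MLE) of a distribution function $F_0$ has a Chernoff limit at rate $n^{1/3}$ if $F_0(1)=1$. We study distributions whose support may be unbounded, and show that the behavior at a fixed point depends on the far tail. Suppose that the density is bounded below by a multiple of $\{F_0(1-F_0)\}^\kappa$ and satisfies mild regularity conditions. For $\kappa<3$, which corresponds to a tail index larger than $1/2$, the MLE converges at rate $n^{1/3}$ to the unique solution of a possibly infinite system of convex minorant equations. The threshold is sharp. For $\kappa>3$ the worst error at a fixed point has order $n^{-\kappa/(4\kappa-3)+o(1)}$, and this order occurs for an infinitely differentiable density. A simple isotonic estimator keeps the cube root rate, so in this range the MLE is not rate optimal.

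## 1. Introduction

Let $U$ be a nonnegative random variable with distribution function $F_0$ and density $f_0$, and let $V$ be independent of $U$ and uniform on $(0,1)$. The data are independent copies $S_1,\dots,S_n$ of $S=U+V$, which has density
$$g_0(s)=F_0(s)-F_0(s-1).$$
The nonparametric MLE $\hat F_n$ maximizes
$$\ell(F)=\sum_{i=1}^n\log\{F(S_i)-F(S_i-1)\}.\tag{1.1}$$

When $F_0(1)=1$, the data can be rewritten as current status data [8]. Groeneboom and Jongbloed [6, Theorem 2.1] use this to show that, for a density which is continuous and positive inside its support and an interior point $t_0$,
$$\frac{n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}}{[4f_0(t_0)F_0(t_0)\{1-F_0(t_0)\}]^{1/3}}\xrightarrow{d}\operatorname*{argmin}_{t}\{W(t)+t^2\},\tag{1.2}$$
with $W$ a two-sided Brownian motion. They leave the case $F_0(1)<1$ open and compare two candidate limits. One is (1.2) itself. The other replaces $F_0(t_0)\{1-F_0(t_0)\}$ by $\{1/g_0(t_0)+1/g_0(t_0+1)\}^{-1}$, as suggested by the theorem in [2] for noise intervals of random length. Kernel estimators for the model are studied in [4] and [12], and isotonic estimators other than the MLE in [13] and, for interval censoring, in [3].

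Both candidates depend only on $F_0$ within distance one of $t_0$. However, (1.1) ties $F(t_0)$ to $F(t_0\pm1)$, these values to $F(t_0\pm2)$, and so on. For the gamma, Weibull and log-normal distributions, which are the usual models for incubation times, this chain is infinite. Our subject is the effect of its far end on $\hat F_n(t_0)$. Bounded supports are included, since the same proofs cover them.

Section 2 introduces a tail condition with an exponent $\kappa$. A density of order $x^{-1-\nu}$ corresponds to $\kappa=1+1/\nu$. In Section 3 we bound the error of the MLE for every $\kappa$ (Theorem 3.1). The proof adapts two tools from elliptic equations to the likelihood: the truncation method of De Giorgi [1] and Stampacchia [10], and comparison with a concave barrier.

Section 4 contains the main results. For $\kappa<3$ we find the limit distribution of $n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}$ (Theorem 4.1), which extends (1.2). The closest precedent for the limit is the finite self-induced system found by Groeneboom, Maathuis and Wellner [7] for current status data with competing risks. For every $\kappa>3$ we construct a smooth density for which the cube root rate fails at a prescribed point and the exponent of Theorem 3.1 is attained (Theorem 4.2). Two preliminary estimates are proved in the Appendix.

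## 2. The MLE and the tail condition

Throughout, $\hat F_n$ is any maximizer of (1.1) concentrated on finitely many points of $[0,\infty)$. One exists, because mass can be moved to the observations without decreasing the likelihood. Let $\mathbb Q_n$ be the empirical measure of the $S_i$ and $Q_0$ their law. We write $\nabla\phi(s)=\phi(s)-\phi(s-1)$, $\|x\|$ for the distance from $x$ to $\mathbb Z$, and TV for total variation. Put
$$u_n=\hat F_n-F_0,\qquad \hat g_n=\nabla\hat F_n,\qquad \bar F_0=1-F_0,\qquad \xi=F_0\bar F_0,$$
$$q(x)=\min\{g_0(x),g_0(x+1)\},\qquad h(s)=\frac{f_0(s)+f_0(s-1)}{g_0(s)}.$$
Note that $q\le\min(F_0,\bar F_0)\le2\xi$.

**Definition 2.1.** Let $\kappa>2$. We say that $F_0$ satisfies condition $C(\kappa)$ if, for some $M\in(0,\infty]$:

(i) $f_0$ is bounded, continuous and positive on $(0,M)$, and zero elsewhere;

(ii) $f_0\ge c_*\xi^\kappa$ on $(0,M)$ for some $c_*>0$;

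(iii) if $M=\infty$, then $\sup_{|y|\le1}|\log f_0(x+y)-\log f_0(x)|=o(|\log\bar F_0(x)|)$ as $x\to\infty$.

The condition weakens as $\kappa$ grows, so the restriction $\kappa>2$ excludes nothing. Part (ii) bounds the tail exponent of Parzen [9], and (iii) excludes very sharp spikes in the tail. The condition holds with some $\kappa<3$ for the gamma and Weibull distributions with shape at least one, the log-normal, half-normal and half-Cauchy distributions, and the densities $\nu(1+x)^{-1-\nu}$ with $\nu>1/2$.

If $M=\infty$, then (iii) gives, as $x\to\infty$ and uniformly in $s\in[x,x+1]$,
$$g_0(s)=f_0(x)\xi(x)^{o(1)},\qquad h(s)\le\xi(x)^{-o(1)},\qquad \bar F_0(x-1)\le\xi(x)^{1-o(1)}.\tag{2.1}$$
The last bound uses $\bar F_0(x-1)=\bar F_0(x)+g_0(x)$ and $g_0(x+1)\le \bar F_0(x)$.

From now on $C(\kappa)$ is assumed and $t_0\in(0,M)$ is fixed. Constants $c,C>0$ may depend on $F_0$ and on fixed parameters, but not on $n$. Define
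$$d\mu_n=d\mathbb Q_n/\hat g_n,\qquad \lambda_n(x)=1-\mu_n[x,x+1).$$
For right-continuous $\phi$ of locally bounded variation, Fubini's theorem gives
$$\int\nabla\phi\,d\mu_n=\int(1-\lambda_n)\,d\phi.\tag{2.2}$$
Also, for $x<x'$,
$$\lambda_n(x')-\lambda_n(x)=\mu_n[x,x')-\mu_n[x+1,x'+1).\tag{2.3}$$
The first lemma is a form of the standard optimality conditions; compare [6, Lemma 2.1].

**Lemma 2.1.** *We have $\lambda_n\ge0$, with equality at the jumps of $\hat F_n$. Moreover,*
$$\mathbb Q_n(-\infty,x]\le\hat F_n(x)\le\mathbb Q_n(-\infty,x+1].\tag{2.4}$$

*Proof.* For $x\ge0$, the derivative of $\ell/n$ at $\hat F_n$ towards the point mass at $x$ is $-\lambda_n(x)$. For $x<0$ we have $\lambda_n(x)\ge\lambda_n(0)$. Hence $\lambda_n\ge0$. Taking $\phi=\hat F_n$ in (2.2) gives $\int\lambda_n\,d\hat F_n=0$. Taking $\phi=\hat F_n(\cdot\wedge x)$ then gives $\hat F_n(x)=\int(\nabla\phi/\hat g_n)\,d\mathbb Q_n$. The integrand lies in $[0,1]$, equals one for $s\le x$ and vanishes for $s\ge x+1$. ∎

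The next two lemmas are proved in the Appendix.

**Lemma 2.2.** *For $L\ge1$, let $E_n(L)$ be the event on which $|(\mathbb Q_n-Q_0)(I)|\le Ln^{-1/2}$ for all intervals $I$, and*
$$\Big|\int\psi\,d(\mathbb Q_n-Q_0)\Big|\le\epsilon\int|\psi|\,dQ_0+\frac{L\log(2+n\epsilon^2r)}{n\epsilon}\,\mathrm{TV}(\psi)\tag{2.5}$$
*for all $\epsilon\in[n^{-1/3},1]$, all $r\ge n^{-1/3}$, and all $\psi$ of bounded variation that vanish outside a bounded subset of $\{s:\|s-t_0\|\le r\}$. Then $\inf_n\mathbb P(E_n(L))\to1$ as $L\to\infty$.*

With $r=1$, (2.5) applies to every $\psi$ of bounded variation and bounded support.

**Lemma 2.3.** *There is a nonrandom function $R_0\ge1$ such that, on $E_n(L)$ and for large $n$,*
$$|u_n(x)|\le R_0(x)q(x)+Cn^{-2/5},\qquad x\in\mathbb R.$$
*It is bounded if $M<\infty$. If $M=\infty$, it is bounded on bounded sets and $R_0(x)\le\xi(x)^{-o(1)}$ as $x\to\infty$.*

## 3. Rates of convergence

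### 3.1. Comparison with a barrier

If $B=\alpha F_0+\chi$ and $\chi$ has period one, then $\nabla B=\alpha g_0$. We show that $\hat F_n$ cannot cross such a function by much on a bounded set.

**Lemma 3.1.** *Let $\sigma\in\{-1,1\}$ and $B=\alpha F_0+\chi$, where $\chi$ is Lipschitz with period one. Let $A$ be a union of connected components of $\{\sigma(\hat F_n-B)>0\}$, with compact closure in $(0,M)$. Assume that $\sigma(\hat F_n-B)\le0$ on $\{(A-1)\cup(A+1)\}\setminus A$. Put $\phi=\sigma(\hat F_n-B)1_A$ and $A^+=A\cup(A+1)$.*

*Let $R\ge1$, $0<v\le1$, $r\ge n^{-1/3}$ and $G\le1\le H\le nG$. Suppose that $1/2\le\alpha\le R$ and that:*

*(a) on $A$ we have $|\chi'|\le f_0/2$ a.e., $\phi\le Rq$, $\xi\le v$ and $\|x-t_0\|\le r$;*

*(b) for every $y$, the sums of $g_0$ and of $h$ over $A^+\cap(y+\mathbb Z)$ are at most $G$ and $H$, respectively.*

*Then, on $E_n(L)$,*
$$\sup\phi\le Cn^{-1/3}\,\Theta\,\log^{3/2}\Big(2+\frac{n^{1/3}rH}{vG}\Big),\qquad \Theta=R^2v^{1/2}G^{1/6}H^{1/3},$$
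*where $C$ depends only on $L$ and $\sup f_0$. The barrier and all parameters may depend on the data.*

*Proof.* For $k\ge0$ put $\phi_k=(\phi-k)_+$ and $A_k=\{\phi>k\}$. Let $\pi(k)$ be the Lebesgue measure of $(A_k+\mathbb Z)\cap[0,1)$.

On $A$ we have $0\le B'\le2\alpha f_0$. So every component of $A_k$ has a jump of $\hat F_n$ as an endpoint, and there are finitely many components. The measure $\sigma\,d\phi_k$ consists of nonnegative atoms at jumps of $\hat F_n$ and the part $-1_{A_k}B'\,dx$. Its total mass is zero. By (2.2) and Lemma 2.1,
$$\int\sigma\nabla\phi_k\,d\mu_n=\int_{A_k}\lambda_nB'\,dx\ge0.\tag{3.1}$$

Let $z=\sigma\nabla\phi_k/(\alpha g_0)$ on $A_k^+$ and $z=0$ elsewhere, and put
$$\psi=\frac{2z}{2+z}=z-\frac{z^2}{2+z},\qquad \mathcal E=\int\frac{z^2}{2+z}\,dQ_0.$$
For $s\in A^+$, the function $\phi_k$ agrees with $\{\sigma(\hat F_n-B)-k\}_+$ at both $s$ and $s-1$. Hence $\sigma\nabla\phi_k$ lies between $0$ and $\hat g_n-\alpha g_0$. It follows that $z\ge-1$ and that, at the observations,
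$$\sigma\nabla\phi_k/\hat g_n\le z/(1+z)\le\psi.$$
Since $\int z\,dQ_0=0$, (3.1) gives
$$\mathcal E\le\int\psi\,d(\mathbb Q_n-Q_0).\tag{3.2}$$

We have $\psi^2\le4z^2/(2+z)$ and $Q_0(A_k^+)\le G\pi(k)$. Thus $\int|\psi|\,dQ_0\le2\{\mathcal EG\pi(k)\}^{1/2}$.

As a function of the two variables $\sigma\nabla\phi_k$ and $\alpha g_0$, $\psi$ has partial derivatives bounded by $4/(\alpha g_0)$ in absolute value. With $w(x)=1/g_0(x)+1/g_0(x+1)$, this gives
$$\mathrm{TV}(\psi)\le4\int_{A_k^+}h\,ds+\frac4\alpha\int w\,|d\phi_k|.$$
By the description of $\sigma\,d\phi_k$ and integration by parts,
$$\int w\,|d\phi_k|=\int w\sigma\,d\phi_k+2\int_{A_k}wB'\,dx\le\int_{A_k}\big(\phi_k|w'|+4\alpha wf_0\big)\,dx.$$
Both $q|w'|$ and $wf_0$ are at most $h(x)+h(x+1)$. Therefore $\mathrm{TV}(\psi)\le CRH\pi(k)$.

Now apply (2.5) to (3.2) with $\epsilon=\{H/(nG)\}^{1/3}$. Writing $\Lambda$ for the logarithm in the statement, we obtain
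$$\mathcal E\le C\Lambda RG^{1/3}(H/n)^{2/3}\pi(k).\tag{3.3}$$

Let $e(x)$ be the sum of $g_0z^2/(2+z)$ over $x+\mathbb Z$, so that $\int_0^1e=\mathcal E$. If $x\in A_k$ and $F_0(x)\le1/2$, then $F_0(x)\le2v$ and $\sigma\phi_k(x)=\alpha\sum_{j\ge0}(zg_0)(x-j)$. The Cauchy–Schwarz inequality gives
$$\phi_k(x)^2\le\alpha^2e(x)\{2F_0(x)+\sigma\phi_k(x)/\alpha\}\le CR^2v\,e(x).$$
If $F_0(x)>1/2$, the same bound follows by summing over $x+j$, $j\ge1$. Consequently $D^2\pi(k+D)\le CR^2v\mathcal E$ for every $D>0$. By (3.3),
$$\pi(k+D)\le\pi(k)/2\quad\text{for all }k\ge0,\qquad\text{if }D=C\Lambda^{1/2}\Theta n^{-1/3}$$
and $C$ is large enough.

Finally, $\hat F_n$ is monotone and $B'\le CR$ on $A$. If $\phi(x)>k+D$, then $\phi>k$ on an interval of length $cD/R$, to the right of $x$ if $\sigma=1$ and to the left if $\sigma=-1$. In that case $\pi(k)\ge c(vG)^{1/2}n^{-1/3}$. As $\pi(0)\le2r$, this is impossible after $C\Lambda$ halvings. Hence $\sup\phi\le C\Lambda D$. ∎

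### 3.2. An envelope for the error

Put
$$\delta_n=n^{-\kappa/(4\kappa-3)},\qquad y_n(x)=n^{1/3}\|x-t_0\|.$$
Then $n^{2/5}\delta_n\to\infty$, while $n^{1/3}\delta_n\to0$ exactly when $\kappa<3$.

**Lemma 3.2.** *Let $0<\gamma<1/12$, with $2\gamma<1-\kappa/3$ if $\kappa<3$. Let $0<\tau\le\gamma/\{2(\gamma+\kappa)\}$. Let $K_n\in[0,\infty]$ be the infimum of the $K\ge0$ for which*
$$|u_n(x)|\le\delta_n+n^{-1/3}\{K\xi(x)^\gamma+\xi(x)^{2\gamma}y_n(x)^\tau\}\quad\text{for all }x.\tag{3.4}$$
*Then $K_n=O_p(1)$ if $\kappa<3$, and $K_n=O_p(n^{1/3+4\gamma}\delta_n)$ if $\kappa\ge3$.*

*Proof.* We work on $E_n(L)$, with $n$ large. By Lemma 2.3 and $q\le2\xi$,
$$|u_n|\le2R_0q\quad\text{and}\quad\xi\ge1/n\qquad\text{on }\{|u_n|>\delta_n\}.\tag{3.5}$$
So $K=K_n$ is finite and satisfies (3.4). We may assume that it exceeds a large constant. Put
$$\beta(p,y)=K\{p(1-p)\}^\gamma+\{p(1-p)\}^{2\gamma}y^\tau.$$
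The second derivative of $\beta$ in $p$ is at most $-c\beta/\{p(1-p)\}^2$. Hence there is $\eta\in(0,1/6]$, depending only on $\gamma$, with the following property. The tangent to $\beta(\cdot,y)$ at any $p^*$ exceeds $\beta(p,y)$ by at least $4\eta\beta(p^*,y)$ whenever $|p-p^*|\ge p^*(1-p^*)/2$.

*The barrier.* By minimality of $K$ there are $x^*$ and a sign $\sigma$ such that
$$\sigma u_n(x^*)>\delta_n+(1-\eta)n^{-1/3}\beta^*,$$
where $p^*=F_0(x^*)$, $y^*=y_n(x^*)$ and $\beta^*=\beta(p^*,y^*)$. Put
$$v=\xi(x^*),\qquad Z=\beta^*v^{-2\gamma}=Kv^{-\gamma}+(y^*)^\tau,\qquad \underline f=\tfrac12c_*(v/2)^\kappa,\qquad l=\beta^*/\underline f.$$
Then
$$K\le Z,\qquad 1/v\le Z^{1/\gamma},\qquad y^*\le Z^{1/\tau},\qquad l\le CZ^{1+\kappa/\gamma}.\tag{3.6}$$
In particular $l^\tau\le CZ^{1/2}\le\eta Z$. The function $b(p)=\beta(p,y^*+l)$ therefore satisfies $\beta^*\le b(p^*)\le(1+\eta)\beta^*$. Let $\tilde b$ be its tangent at $p^*$, and define
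$$B(x)=F_0(x)+\sigma\big[\delta_n+n^{-1/3}\{\tilde b(F_0(x))-3\eta\beta^*\}+\underline f\,\|x-x^*\|\big].$$
Let $A$ be the part of the periodic window $\{x:\|x-x^*\|\le n^{-1/3}l\}$ on which $\sigma(\hat F_n-B)>0$. Let $\phi$ be as in Lemma 3.1. By the choice of $x^*$,
$$\phi(x^*)\ge\eta n^{-1/3}\beta^*.\tag{3.7}$$

*The hypotheses of Lemma 3.1.* On the window, (3.4) gives
$$\sigma(\hat F_n-B)(x)\le n^{-1/3}\{3\eta\beta^*-(\tilde b-b)(F_0(x))\}-\underline f\,\|x-x^*\|.$$
Thus $|F_0-p^*|<v/2$ and $\|x-x^*\|<n^{-1/3}l/2$ on $A$. Since $A$ stays away from the edges of a periodic window, it is a union of components of the required kind.

On $A$ we also have $v/2\le\xi\le3v/2$. This implies $\underline f\le f_0/2$ and $\tilde b(F_0)\ge b(F_0)\ge\beta^*/2\ge3\eta\beta^*$. Hence $|u_n|\ge\delta_n+\phi$ on $A$, and (3.5) gives
$$\delta_n+\phi\le2R_0q\quad\text{on }A.\tag{3.8}$$

The coefficient of $F_0$ in $B$ is $\alpha=1+\sigma n^{-1/3}b'(p^*)$. We have
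$$-\frac{2\gamma b(p)}{1-p}\le b'(p)\le\frac{2\gamma b(p)}p,\qquad n^{-1/3}b(p^*)\le2\sigma u_n(x^*).$$
As $-p^*\le u_n(x^*)\le1-p^*$, this gives $\alpha\ge1-4\gamma\ge1/2$. By (3.5) it also gives $\alpha\le1+2R_0(x^*)$.

We apply Lemma 3.1 with $2v$ in place of $v$ and $r=n^{-1/3}(1+y^*+l)$. To choose $R,G,H$, fix a small $\zeta>0$ and then $\bar p<1$ close to one.

Suppose first that $M<\infty$ or $p^*\le\bar p$. Then $A$ lies in a fixed bounded set, on which $q\ge c\xi$. We can take $R=C$, $G=1$ and $H=C/v$. Here $H\le n$ by (3.8), and $\Theta\le Cv^{1/6}$.

Suppose next that $M=\infty$ and $p^*>\bar p$. By (2.1) and telescoping, we can take $R=v^{-\zeta}$ and $G=v^{1-\zeta}$. By (2.1), (ii) and (3.8),
$$h\le v^{-\zeta},\qquad g_0\ge v^\zeta\max(v^\kappa,\delta_n)\qquad\text{on }A^+.$$
The number of points of $A^+\cap(y+\mathbb Z)$ is at most $G/\inf_{A^+}g_0$. So we can take $H=v^{1-3\zeta}/\max(v^\kappa,\delta_n)$, which lies in $[1,nG]$. This gives
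$$\Theta\le Cv^{1-4\zeta}\max(v^\kappa,\delta_n)^{-1/3}.$$

*Conclusion.* If $\kappa<3$ and $\zeta$ is small, then $\Theta\le Cv^{2\gamma}$ in both cases. If $\kappa\ge3$, use $\max(v^\kappa,\delta_n)\ge v^3\delta_n^{1-3/\kappa}$ and $\delta_n^{1/\kappa-1/3}=n^{1/3}\delta_n\ge1$. This gives $\Theta\le Cv^{-\gamma}n^{1/3}\delta_n$ in both cases.

By (3.6), the argument of the logarithm in Lemma 3.1 is at most $CZ^C$. That lemma and (3.7) yield
$$Z\le Cv^{-2\gamma}\,\Theta\,\log^{3/2}(2+Z).$$
For $\kappa<3$ this bounds $Z$ by a constant. For $\kappa\ge3$ it gives $Z\le Cn^{1/3+4\gamma}\delta_n$, because $v\ge1/n$. Since $K\le Z$, Lemma 2.2 completes the proof. ∎

Both $\gamma$ and $\tau$ can be taken arbitrarily small, and $y_n\le n^{1/3}$. This proves the following result.

**Theorem 3.1.** *If $F_0$ satisfies $C(\kappa)$, then for every $\varepsilon>0$*
$$\sup_x|\hat F_n(x)-F_0(x)|=\begin{cases}O_p(n^{-1/3+\varepsilon}),&\kappa\le3,\\[2pt] O_p(n^{-\kappa/(4\kappa-3)+\varepsilon}),&\kappa>3.\end{cases}$$

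## 4. Asymptotic behavior at a fixed point

### 4.1. Case $\kappa<3$

Let $\mathcal J=\{j\in\mathbb Z:0<t_0+j<M\}$, and put
$$d_j=f_0(t_0+j),\qquad p_j=g_0(t_0+j),\qquad \xi_j=\xi(t_0+j).$$
For $j\in\mathcal J$ put $c_j=1/p_j+1/p_{j+1}$. Let $W_j$, $j\in\mathcal J\cup(\mathcal J+1)$, be independent standard two-sided Brownian motions.

**Definition 4.1.** Given functions $(X_j)_{j\in\mathcal J}$ on $\mathbb R$, put $Z_j(y)=X_j(y)-d_jy$ for $j\in\mathcal J$, and $Z_j=0$ for $j\notin\mathcal J$. We say that $(X_j)$ *solves the limit system* if the following two conditions hold.

(a) Each $X_j$ is the right derivative of the greatest convex minorant of
$$V_j(y)=\frac{d_jy^2}2+\frac1{c_j}\Big\{\frac{W_j(y)}{\sqrt{p_j}}-\frac{W_{j+1}(y)}{\sqrt{p_{j+1}}}\Big\}+\int_0^y\frac{p_{j+1}Z_{j-1}(t)+p_jZ_{j+1}(t)}{p_j+p_{j+1}}\,dt.$$

(b) For some $\gamma>0$ and every $\tau>0$,
$$\sup_{j\in\mathcal J,\ y\in\mathbb R}\frac{|Z_j(y)|}{\xi_j^\gamma(1+|y|)^\tau}<\infty.$$

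**Theorem 4.1.** *Let $F_0$ satisfy $C(\kappa)$ for some $\kappa<3$, and let $t_0\in(0,M)$. Almost surely, the limit system has exactly one solution. In the sense of finite-dimensional distributions, jointly in $j\in\mathcal J$ and $y\in\mathbb R$,*
$$n^{1/3}\{\hat F_n(t_0+j+n^{-1/3}y)-F_0(t_0+j)\}\xrightarrow{d}X_j(y).\tag{4.1}$$
*The process $y\mapsto(Z_j(y))_j$ is stationary. The limit $X_0(0)$ of $n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}$ is symmetric and nondegenerate.*

If $\mathcal J=\{0\}$, in particular if $M\le1$, the integral in $V_0$ vanishes and $1/c_0=F_0(t_0)\bar F_0(t_0)$. We then recover (1.2). In general this integral corresponds to the term $B_n$ isolated in [6, Lemma 5.2]. Deleting it would give the second candidate mentioned in the Introduction.

**Lemma 4.1.** *For given continuous paths $(W_j)$, the limit system has at most one solution.*

*Proof.* Let $X$ and $\tilde X$ be solutions, and let $\gamma\le1$ satisfy (b) for both. Fix $0<\tau<\gamma/(4\kappa)$. For small $v>0$ put
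$$Y=v^{-4\kappa},\qquad \mathcal J_v=\{j:\xi_j\ge v\},\qquad m_j(t)=\sup_{|y|\le t}|Z_j(y)-\tilde Z_j(y)|.$$
For $j\in\mathcal J_v$ we have $f_0\ge c_*(v/2)^\kappa$ wherever $|F_0-F_0(t_0+j)|\le v/2$. Hence $d_j$, $p_j$ and $p_{j+1}$ are all at least $cv^\kappa$.

Let $w=CY^\tau v^{-\kappa}$ with $C$ large, and let $j\in\mathcal J_v$ and $|y|\le Y-w$. By (b), $X_j$ has points of increase in both $[y-w,y]$ and $(y,y+w]$. The minorant touches $V_j$ at these points, so
$$X_j(y)=\sup_{y-w\le a\le y}\ \inf_{y<b\le y+w}\frac{V_j(b)-V_j(a)}{b-a}.$$
The same holds for $\tilde X_j$. On subtracting, the Brownian terms cancel, and
$$m_j(t)\le\frac{p_{j+1}m_{j-1}(t+w)+p_jm_{j+1}(t+w)}{p_j+p_{j+1}},\qquad j\in\mathcal J_v,\quad t\le Y-w.\tag{4.2}$$

Let $(J_k)$ be the nearest neighbor Markov chain with the transition probabilities in (4.2), stopped on leaving $\mathcal J_v$. Then $F_0(t_0+J_k)$ is a martingale in $[0,1]$. At a state $j\in\mathcal J_v$, its increment has variance $p_jp_{j+1}\ge cv^{2\kappa}$. The expected exit time is therefore at most $Cv^{-2\kappa}$. So the chain survives $N=\lceil v^{-2\kappa-1}\rceil$ steps with probability at most $Cv$.

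For small $v$ we have $Nw\le Y/2$, and (4.2) can be iterated $N$ times. By (b), $m_j(Y)\le CY^\tau$ for all $j$, and $m_j(Y)\le CY^\tau v^\gamma$ for $j\notin\mathcal J_v$. Hence
$$m_j(Y/2)\le CY^\tau(v^\gamma+v),$$
which tends to zero as $v\downarrow0$. ∎

*Proof of Theorem 4.1.* As in [7], existence will follow from subsequential limits of the estimator. Let $X_{nj}(y)$ be the left side of (4.1), and put
$$Z_{nj}(y)=n^{1/3}u_n(t_0+j+n^{-1/3}y),\qquad \lambda_{nj}(y)=n^{2/3}\lambda_n(t_0+j+n^{-1/3}y).$$
Let $I_{nj}(y)=[t_0+j,\,t_0+j+n^{-1/3}y)$, with the usual sign convention for $y<0$. The local empirical processes
$$W_{nj}(y)=n^{2/3}p_j^{-1/2}(\mathbb Q_n-Q_0)(I_{nj}(y))$$
converge jointly in distribution to the $W_j$. Here and below, convergence and error terms are uniform for $y$ in compact sets.

By Lemma 3.2, $Z_{nj}=O_p(1)$ for $j\in\mathcal J$ and $Z_{nj}=o_p(1)$ for $j\notin\mathcal J$. For $j\in\mathcal J$ we also have $X_{nj}(y)=Z_{nj}(y)+d_jy+o(1)$. Thus, on $I_{nj}(y)$, the function $\hat g_n$ equals $p_j+o_p(1)$ and has variation $o_p(1)$. Write
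$$d\mu_n-ds=\frac{d(\mathbb Q_n-Q_0)}{\hat g_n}-\frac{\nabla u_n}{\hat g_n}\,ds$$
and integrate the first term by parts. For $j\in\mathcal J\cup(\mathcal J+1)$ this gives
$$n^{2/3}\int_{I_{nj}(y)}(d\mu_n-ds)=\frac{W_{nj}(y)}{\sqrt{p_j}}-\frac1{p_j}\int_0^y(Z_{nj}-Z_{n,j-1})\,dt+o_p(1).$$
Define $V_{nj}$ as $V_j$, using the processes $W_{ni}$ and $Z_{ni}$. By (2.3),
$$\lambda_{nj}(y)=\lambda_{nj}(0)+c_j\Big\{V_{nj}(y)-\int_0^yX_{nj}\,dt\Big\}+o_p(1),\qquad j\in\mathcal J.\tag{4.3}$$

The envelope (3.4) is sublinear in $y$, and $d_j>0$. So $X_{nj}$ has a jump at distance $O_p(1)$ from zero. Since $\lambda_{nj}$ vanishes there, (4.3) shows that $\lambda_{nj}(0)=O_p(1)$. By Helly's theorem, the monotone functions $X_{nj}$ are tight in $L^1_{\rm loc}$.

Every subsequence therefore has a further subsequence along which all $X_{nj}$, $W_{nj}$ and $\lambda_{nj}(0)$ converge jointly in law. We include in this convergence the variables $K_n$ of Lemma 3.2, for a fixed $\gamma$ and a sequence $\tau\downarrow0$. By Skorokhod's representation we may take the convergence to be almost sure.

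The limit $(X_j)$, taken right-continuous, satisfies (b). By (4.3), $\lambda_{nj}$ converges locally uniformly to a continuous function $\lambda^{(j)}\ge0$. Every point of increase of $X_j$ is a limit of jumps of $X_{nj}$, so $\lambda^{(j)}$ vanishes there. Thus $\int_0^yX_j\,dt-\lambda^{(j)}(0)/c_j$ is a convex minorant of $V_j$ which touches $V_j$ at all points of increase of $X_j$. By (b), these points are unbounded in both directions. The minorant is therefore the greatest one, and (a) holds.

Take two such subsequential limits and couple them to be conditionally independent given $(W_j)$. They coincide by Lemma 4.1. Hence the solution is a measurable function of $(W_j)$, and the whole sequence converges.

The system is preserved by shifts of $Z$ and of the Brownian increments, so uniqueness gives stationarity. Each $X_j$ has only countably many jumps, and is therefore almost surely continuous at any fixed $y$. For monotone functions, convergence in $L^1_{\rm loc}$ implies convergence at continuity points. This proves (4.1).

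The functions $-X_j((-y)-)$ solve the system driven by $W_j(-y)$, which gives symmetry. If $X_0(0)$ were degenerate, stationarity would give $X_0(y)=d_0y$ for all $y$. The minorant would then be strictly convex, and hence equal to $V_0$. This is impossible, because $V_0$ has a nonzero Brownian component. ∎

### 4.2. Case $\kappa>3$

**Theorem 4.2.** *Let $\kappa>3$, and let $t_0>0$ not be an integer. There are a distribution function $F_0$ satisfying $C(\kappa)$, with a density in $C^\infty(\mathbb R)$ that is positive on $(0,\infty)$, and integers $n_k\to\infty$, such that for every $\varepsilon>0$*
$$\mathbb P\Big\{\hat F_{n_k}(t_0)-F_0(t_0)\ge n_k^{-\kappa/(4\kappa-3)-\varepsilon}\Big\}\to1.$$
*In particular, $n_k^{1/3}\{\hat F_{n_k}(t_0)-F_0(t_0)\}\to\infty$ in probability.*

The density contains long combs with teeth at distance one. We shall show that $\lambda_n$ is on average much larger between the teeth than on them. These differences add up along a comb and bias $\hat F_n$ at its left end. Lemma 3.1 then carries the bias to $t_0$.

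*Proof.* **Step 1: the density.** For a large integer $m$, put $N=\exp\sqrt{\log m}$ and $\omega=N^{-5/2}$, and define $p$ by $pN^{-3}=(mp)^\kappa$. Choose a smooth function $\varrho$ of period one with $\int_0^1\varrho=1$ and $N^{-3}\le\varrho\le N^3$, such that
$$\varrho(y)=N^3\ \text{ if }\|y\|\le N^{-3}/4,\qquad \varrho(y)=N^{-3}\ \text{ if }\|y\|\ge N^{-3}.$$

Start with $f(x)=e^{-x-1/x}$ on $(0,\infty)$. At stage $k$, the current function is asymptotic to a multiple of $e^{-x}$. Take $m=m_k$ large, and choose $a\in t_0+2\omega+\mathbb Z$ with $f(a)\asymp pN^3$. Replace $f$ by $p\varrho(x-a)$ on $[a,a+m]$ and by $pN^3e^{-(x-a-m)}$ beyond $a+m$. Smooth the junctions within $[a-1,a]$ and $[a+m,a+m+1]$, changing values by bounded factors only.

Let $f_0$ be the normalized limit of this construction, and absorb the normalizing constant in $p$. For stage $k$ put
$$n=n_k=\lceil m^3N^3/p\rceil,\qquad \epsilon=(np)^{-1/3}\asymp(mN)^{-1},\qquad x_1=a+m+\lceil2\log n\rceil.$$
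We suppress the index $k$, and no constant below depends on it. The number $N=n^{o(1)}$ eventually exceeds every power of $\log n$. For large $k$,
$$p=n^{-\kappa/(4\kappa-3)+o(1)},\qquad N^3\le m\le n^{1/4},\qquad m^3p\ge1.\tag{4.4}$$
If $m_k$ grows fast enough, the following properties hold.

(P1) $a\le C\log n$, and $f_0\ge cpN^3F_0$ on $[0,a]$.

(P2) $f_0(x)=p\varrho(x-a)$ and $\bar F_0(x)\le Cmp$ on $[a,a+m]$.

(P3) $f_0(x)\asymp\bar F_0(x)\asymp pN^3e^{-(x-a-m)}$ on $[a+m,x_1]$.

We check $C(\kappa)$. On a comb, $f_0\ge pN^{-3}\ge c\bar F_0^\kappa$. On the exponential stretch before it, $f_0\ge cpN^3$ and $\bar F_0\le C(f_0+mp)$. Near zero, $f_0\ge F_0$. This proves (ii). Ratios of values of $f_0$ at distance at most one are bounded, except near a comb. There they are at most $CN^6$, while $|\log\bar F_0|\ge c\log m$. This proves (iii).

**Step 2: an upper bound for $\lambda_n$.** Define $x_0$ by $F_0(x_0)=n^{-2}$, and let $\mathcal K=[x_0,x_1]$. Then $Q_0(\mathcal K^c)\le Cn^{-2}$, and $g_0\ge n^{-3}$ on $\mathcal K$. We work on $E_n(L)$ and assume that all observations lie in $\mathcal K$. Put
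$$\psi=\frac{2(\hat g_n-g_0)}{\hat g_n+g_0},\qquad \mathcal E=\int_0^\infty\frac{(\hat g_n-g_0)^2}{\hat g_n+g_0}\,ds.$$

The variation of $\psi$ on $\mathcal K\cap[j,j+1]$ is at most $C\log n$. To see this, let $\Sigma=\hat F_n+F_0$, $P_1(s)=\Sigma(s)-\Sigma(j)$ and $P_2(s)=\Sigma(j)-\Sigma(s-1)$. The $P_i$ are monotone with values in $[0,2]$, and $P_1+P_2=\hat g_n+g_0$. After filling in jumps linearly,
$$|d\psi|\le4\sum_{i=1}^2\frac{|dP_i|}{\max(P_i,n^{-3})},$$
which gives the claim.

At the observations, $1-g_0/\hat g_n\le\psi$. Also $\int\psi\,dQ_0=-\mathcal E$ and $\int\psi^2\,dQ_0\le4\mathcal E$. By (2.2),
$$\int\lambda_n\,dF_0+\mathcal E\le\int\psi\,d(\mathbb Q_n-Q_0).$$
Apply (2.5) on $[x_0,a+1)$ with parameter $n^{-1/3}$, and on $[a+1,x_1]$ with parameter $\epsilon$. The second interval has $Q_0$-mass at most $Cmp$. The right side is therefore at most
$$C\mathcal E^{1/2}\{n^{-1/3}+\epsilon(mp)^{1/2}\}+C\{n^{-2/3}+m/(n\epsilon)\}\log^3n.$$
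By (4.4), $n^{-2/3}\le mp\epsilon^2=m/(n\epsilon)$. It follows that
$$\int\lambda_n\,dF_0+\mathcal E\le Cmp\epsilon^2\log^3n.\tag{4.5}$$

We have $u_n(x)=-\sum_{j\ge1}(\hat g_n-g_0)(x+j)$, and (2.4) gives $\int_{a+1}^\infty(\hat g_n+g_0)\le Cmp$. By the Cauchy–Schwarz inequality,
$$\int_x^{x+1}|u_n|\le C(mp\,\mathcal E)^{1/2}\le pN^{-3/4},\qquad x\ge a.\tag{4.6}$$

**Step 3: a lower bound for $\lambda_n$ between the teeth.** Let $I_j=[a+j+\frac14,a+j+\frac34]$ and $\mathcal M=\bigcup_{1\le j\le m/2}I_j$. For $0\le j<m$, compare the values of $\hat F_n$ at the ends of $I_j$ with its averages over the adjacent intervals of length $1/8$. By (4.6), $\hat F_n$ increases by at most $CpN^{-3/4}$ over $I_j$. For $1\le j<m$, the variation of $\hat g_n$ on $I_j$ is thus at most $CpN^{-3/4}$. Since $g_0=p$ there, (4.6) also shows that $\hat g_n=p\{1+o(1)\}$ uniformly on these intervals.

Let $w=\epsilon N^{1/3}$ and
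$$\Delta(x)=\mathbb Q_n[x+w,x+2w)-\mathbb Q_n[x,x+w).$$
Let $\mathcal X$ be the union of the left halves of the intervals forming $\mathcal M$. For $x\in\mathcal X$, let $\iota(x)$ be the indicator of the event
$$\Delta(x)\ge(pw/n)^{1/2},\qquad\Delta(x+1)\le0.$$
We have $npw\to\infty$ and $pw\to0$. By the multinomial central limit theorem, $\mathbb E\iota(x)$, which does not depend on $x$, has a positive limit. All pairs with $\|x-x'\|>2w$ give the same covariance of $\iota(x)$ and $\iota(x')$, and it tends to zero. The remaining pairs form a fraction $O(w)$ of $\mathcal X^2$. By Chebyshev's inequality, $\int_{\mathcal X}\iota\,dx\ge cm$ with probability tending to one. We assume this from now on.

Let $\Omega(x)$ be the sum of the variations of $\hat g_n$ on $[x,x+2w]$ and $[x+1,x+1+2w]$. By (2.5), these intervals have $\mathbb Q_n$-mass at most $Cpw$. So (2.3) gives
$$\lambda_n(x+2w)-2\lambda_n(x+w)+\lambda_n(x)\ge\frac{\Delta(x)}{\hat g_n(x)}-\frac{\Delta(x+1)}{\hat g_n(x+1)}-\frac{Cw}p\,\Omega(x).$$
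Since $\lambda_n\ge0$, it follows that
$$\lambda_n(x)+\lambda_n(x+2w)\ge c\,\iota(x)\Big(\frac w{np}\Big)^{1/2}-\frac{Cw}p\,\Omega(x).$$
Integrate over $\mathcal X$, using $\int_{\mathcal X}\Omega\,dx\le CmwpN^{-3/4}$. The result is
$$\int_{\mathcal M}\lambda_n\,dx\ge m\epsilon^2(cN^{1/6}-CN^{-1/12})\ge c'm\epsilon^2N^{1/6}.\tag{4.7}$$

**Step 4: the bias at the start of the comb.** We use a score function of the kind familiar from smooth functional theory; see [11, Example 11.2.3e] and [6, Lemma 7.1]. Let $\varphi$ have period one, rise linearly from $0$ at $a$ to $1$ at $a+1-N^{-3}/4$, and fall linearly to $0$ at $a+1$. Let $z=z(x)$ be the point of $x+\mathbb Z$ in $[a,a+1)$. Define
$$T(x)=\varphi(x)F_0(x\wedge z)\bar F_0(x\vee z),\qquad \theta(x)=\varphi(x)\{1_{\{x<a+1\}}-F_0(z)\}.$$
The function $T$ is locally Lipschitz, and it vanishes on $(-\infty,0]$ and at $x_1$. We have $|\theta|\le1$ and $\nabla T=\theta g_0$. By telescoping,
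$$\int\theta g_0\,ds=0,\qquad\int\theta\hat g_n\,ds=\int_a^{a+1}\varphi u_n\,dx.$$

We claim that $T'\ge-Cmf_0$ a.e. on $[0,x_1]$. For $x<a$ we have $T'\ge-CmpN^3F_0$, and (P1) applies. For $x\ge a$,
$$T'\ge-4N^3\bar F_0\,1_{\{\varphi'<0\}}-f_0.$$
On the comb, $f_0=pN^3$ wherever $\varphi'<0$, and (P2) applies. Beyond the comb, use (P3) and $N^3\le m$. This proves the claim.

On $\mathcal M$ we have $\varphi'\ge1$, $\bar F_0\ge cmp$ and $f_0=pN^{-3}$, so $T'\ge cmp$. By (4.5) and (4.7),
$$\int_0^{x_1}\lambda_n\,dT\ge m^2p\epsilon^2(cN^{1/6}-C\log^3n)\ge c'pN^{-11/6}.\tag{4.8}$$

On the other hand, $\lambda_n=1$ to the right of $x_1$. Applying (2.2) to $F_0+T$ gives
$$\begin{aligned}1-\int_0^{x_1}\lambda_n\,dT&\ge\int(1+\theta)\frac{g_0}{\hat g_n}\,d\mathbb Q_n\ge\int(1+\theta)(1-\psi)\,d\mathbb Q_n\\&\ge\int(1+\theta)(2g_0-\hat g_n)\,ds-Cn^{-1/3}\\&=1-\int_a^{a+1}\varphi u_n\,dx-Cn^{-1/3}.\end{aligned}$$
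The third inequality uses $\psi g_0\le\hat g_n-g_0$ and (2.5) with parameter $n^{-1/3}$. The function $(1+\theta)(1-\psi)1_{\mathcal K}$ has variation at most $Cm\log n$, and $m\le n^{1/4}$.

Because $\kappa>3$, (4.4) gives $n^{-1/3}=o(pN^{-2})$. Together with (4.8), this yields
$$\int_a^{a+1}\varphi u_n\,dx\ge cpN^{-11/6}.\tag{4.9}$$
Monotonicity of $\hat F_n$, (4.6) and $F_0(a+2)-F_0(a)=2p$ imply
$$u_n\le3p\ \text{ on }[a,a+1],\qquad u_n\ge-3p\ \text{ on }[a+\tfrac12,a+\tfrac32].\tag{4.10}$$

Let $z_0=a+1-2\omega$, which belongs to $t_0+\mathbb Z$. The part of $[a,a+1]$ outside $[a+\omega,z_0-\omega]$ contributes at most $12p\omega$ to (4.9). So $u_n(x')\ge cpN^{-11/6}$ for some $x'\in[a+\omega,z_0-\omega]$. Since $f_0=pN^{-3}$ on $[a+\omega,z_0+\omega]$ and $\hat F_n$ is monotone,
$$u_n\ge b:=pN^{-2}\qquad\text{on }[z_0-\omega,z_0+\omega].\tag{4.11}$$

**Step 5: from the comb to $t_0$.** Let
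$$B(x)=(1+b)F_0(x)-4p\min\{1,\|x-t_0\|/\omega\}-n^{-1/3}.$$
By (4.10) and (4.11), $B<\hat F_n$ on $[a+\frac12,a+\frac32]$. The set $A=\{x<a+\frac12:B(x)>\hat F_n(x)\}$ therefore has the form required in Lemma 3.1, with $\sigma=-1$. On this set $F_0\ge n^{-1/3}/2$.

The periodic part of $B$ has slope at most $4pN^{5/2}$ in absolute value, and slope zero unless $\|x-t_0\|\le\omega$. Since $t_0$ is not an integer, such points of $A$ lie in $[c,a]$. There $f_0\ge cpN^3$ by (P1), so the slope condition holds.

On $[0,a+1]$ we have $q\ge cpF_0$ and $R_0\le n^{o(1)}$. Lemma 2.3 therefore gives $B-\hat F_n\le bF_0+R_0q\le n^{o(1)}q$ on $A$. Near zero, $h(s)\le Cs^{-2}\le C\log^2n$ on $A^+$. On the rest of $A^+$, $h\le CN^6$.

As $a\le C\log n$, Lemma 3.1 applies with $v=G=r=1$ and $R,H=n^{o(1)}$. It gives $B(t_0)-\hat F_n(t_0)\le n^{-1/3+o(1)}$, that is,
$$u_n(t_0)\ge bF_0(t_0)-n^{-1/3+o(1)}=n^{-\kappa/(4\kappa-3)+o(1)}.$$
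This holds on $E_n(L)$, apart from events of vanishing probability. Letting $L\to\infty$ finishes the proof. ∎

**Remark 4.1.** The loss of rate is specific to the MLE. Let $Y_i$ be the point of $S_i+\mathbb Z$ in $[t_0-\frac12,t_0+\frac12)$, and let $\Delta_i=1_{\{S_i\le Y_i\}}$. Then $Y_i$ is uniform, and
$$\mathbb P(\Delta_i=1\mid Y_i=y)=\sum_{j\ge0}g_0(y-j)=F_0(y).$$
These are current status data. By [5, Theorem 3.7], the isotonic regression of the $\Delta_i$ on the $Y_i$ satisfies (1.2) whenever $f_0$ is continuous and positive near $t_0$. This includes the density of Theorem 4.2. For estimators based on this inversion formula, see [12] and [13].

## 5. Concluding remarks

For $\kappa<3$, the MLE has a cube root limit law at every interior point of the support. The limit is determined by the values of $F_0$ and $f_0$ on $t_0+\mathbb Z$. For $\kappa>3$, Theorems 3.1 and 4.2 show that $\kappa/(4\kappa-3)$ is the largest rate exponent that $C(\kappa)$ guarantees, up to factors $n^{o(1)}$. This exponent decreases from $1/3$ to $1/4$ as $\kappa$ grows. In particular, neither candidate limit of [6] extends to all smooth positive densities on $(0,\infty)$.

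Some questions are not settled here. At $\kappa=3$ we obtain the bound $n^{-1/3+\varepsilon}$, but no limit law. The lower bound holds along a subsequence and uses an oscillating density, and we do not know whether a monotone tail of index below $1/2$ can slow the MLE down. Finally, when $\mathcal J$ has more than one element, the law of $X_0(0)$ is characterized by Definition 4.1, but we have not computed it in closed form or compared it with the two candidates.

## 6. Appendix

### 6.1. Proof of Lemma 2.2

The bound $Ln^{-1/2}$ follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. For (2.5), first take $\epsilon=2^in^{-1/3}\le1$ and $r=2^jn^{-1/3}$, with integers $i,j\ge0$. Put $t=L'(1+i+j)$, where $L'\ge1$.

Since $S$ is uniform modulo one, the set $\mathcal W=\{s:\|s-t_0\|\le r\}$ has $Q_0$-mass at most $2r$. Cut it from left to right into cells of mass $\mathsf p=t/(n\epsilon^2)$, the last one possibly smaller. There are at most $1+2^{2i+j+1}$ cells.

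For one cell, apply Bernstein's inequality to the number of observations in it, and the DKW inequality conditionally on that number. With probability at least $1-4e^{-ct}$, the measure $\mathbb Q_n-Q_0$ is at most $\epsilon\mathsf p/2$ in absolute value on every intersection of the cell with an interval. An interval $I\subset\mathcal W$ consists of full cells and at most two further pieces. So, if the bound holds for all cells,
$$|(\mathbb Q_n-Q_0)(I)|\le\epsilon Q_0(I)+t/(n\epsilon).\tag{6.1}$$
The exceptional probabilities, summed over the cells and over $i,j$, tend to zero as $L'\to\infty$, uniformly in $n$.

For general $\epsilon$ and $r$, round $\epsilon$ down and $r$ up. This gives (6.1) with $t$ replaced by $CL'\log(2+n\epsilon^2r)$. Apply that bound to the components of $\{\psi>s\}$ and $\{\psi<-s\}$, and integrate over $s>0$. The integral of the number of components is at most $\mathrm{TV}(\psi)$, so (2.5) follows. ∎

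### 6.2. Proof of Lemma 2.3

The inequalities (2.4) also hold for $F_0$ and $Q_0$. Hence
$$|u_n(x)|\le Q_0(x,x+1]+Ln^{-1/2}\le g_0(x)+g_0(x+1)+Ln^{-1/2}.$$
Inside the support and away from its finite endpoints, take $R_0(x)=\{g_0(x)+g_0(x+1)\}/q(x)$. By (2.1) it has the stated growth.

For $x<0$ we have $u_n(x)=0$. For small $x\ge0$ we have $q(x)=F_0(x)$, so it suffices to bound $\hat F_n(x)$ from above. Suppose that $\hat F_n(x)>0$. Let $a\in[0,x]$ be the last jump of $\hat F_n$ up to $x$, and let $b=x+n^{-2/5}$. By (2.3) and Lemma 2.1, $\mu_n[a,b)\ge\mu_n[a+1,b+1)$. On $[a,b)$ we have $\hat g_n=\hat F_n\ge\hat F_n(x)$, while $\hat g_n\le1$ everywhere. Also $g_0\ge c$ near $1$. Using (2.5) with $\epsilon=1/2$, we get
$$\hat F_n(x)\le\frac{\mathbb Q_n[a,b)}{\mathbb Q_n[a+1,b+1)}\le\frac{2F_0(b)(b-a)+Cn^{-1}\log n}{c(b-a)-Cn^{-1}\log n}\le C'\{F_0(x)+n^{-2/5}\}.$$
For large $n$, the constant $C'$ does not depend on $L$.

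Now let $M<\infty$. Then $\hat F_n(S_i)=1$ whenever $S_i>M$. Indeed, all observations are at most $M+1$, so a jump at $x>S_i$ would give $\lambda_n(S_i)<\lambda_n(x)=0$.

For $x\le M$ close to $M$ we have $q(x)=\bar F_0(x)$. Suppose that $\hat F_n(x)<1$. Let $b$ be the first jump after $x$, and let $a=x-n^{-2/5}$. This time $\mu_n[a+1,b+1)\ge\mu_n[a,b)$, and $\hat g_n\ge1-\hat F_n(x)$ at the observations in $[a+1,b+1)$. Put $b'=b\wedge M$. Since $g_0\ge c$ near $M$, we obtain as before
$$1-\hat F_n(x)\le\frac{\mathbb Q_n[a+1,b'+1)}{\mathbb Q_n[a,b')}\le C'\{\bar F_0(x)+n^{-2/5}\}.$$
For $x>M$ the bound follows by monotonicity. ∎
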